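# Faster Convergence Rates for Nonconvex Rank-based Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-based loss sorts the individual losses of a model and adds them with prescribed weights. Unless the weights are nondecreasing, it is in general not even weakly convex. Xiao, Ge, Jiang and Yan showed that a smoothed ADMM finds an $\epsilon$-KKT point of the regularized problem in $O(\epsilon^{-4})$ iterations, under hypotheses on the iterates. General-purpose smoothing methods give $O(\epsilon^{-3})$. We improve both exponents by using convex majorants of the loss built from nested matroids. With no hypothesis on the iterates or on the rank of the data matrix, our method takes $\tilde O(\epsilon^{-5/2})$ ADMM iterations, or $\tilde O(\epsilon^{-2})$ cutting-plane iterations. If the regularizer is convex and the individual loss has positive slope where the weights first decrease, these bounds become $\tilde O(\epsilon^{-2})$ and $\tilde O(\epsilon^{-1})$. Strong convexity lowers the ADMM bound further to $\tilde O(\epsilon^{-3/2})$. The results cover the hinge, logistic and exponential losses, with explicit polynomial dependence on the problem parameters.

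## 1 Introduction

Risk-averse, fair and outlier-resistant learning often replace the average loss by a weighted sum of sorted losses. For a linear classifier, this leads to the problem studied by Xiao, Ge, Jiang and Yan [1]:

$$\min_{w\in\mathbb R^d}\ F(w):=\Omega(Dw)+g(w),\qquad \Omega(z)=\sum_{i=1}^n\sigma_i\,l(z_{[i]}).\tag{1}$$

Each row of $D\in\mathbb R^{n\times d}$ is a feature vector multiplied by minus its label, and $z_{[1]}\le\dots\le z_{[n]}$ are the sorted entries of $z$. The weights $\sigma_i$ lie in $[0,1]$, the loss $l$ is convex and nondecreasing, and $g$ is weakly convex. As in [1], a triple $(z,w,\lambda)$ is an *$\epsilon$-KKT point* if

$$\operatorname{dist}(-\lambda,\partial\Omega(z))\le\epsilon,\qquad \operatorname{dist}(D^\top\lambda,\partial g(w))\le\epsilon,\qquad \|z-Dw\|\le\epsilon,\tag{2}$$

where $\partial$ is the Clarke generalized gradient.

**Related work.** Theorem 1 of [1] obtains (2) in $O(\epsilon^{-2})$ iterations, assuming that the multipliers are bounded and have square-summable increments. Their Theorem 2 drops summability and obtains $O(\epsilon^{-4})$. It still assumes bounded multipliers, $z^k\in\operatorname{Im}D$ for all $k$, and a bounded gradient of the smoothed regularizer.

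Later work on general composite problems reaches $O(\epsilon^{-3})$. Yuan [2] does so for an ADMM whose last block is convex and Lipschitz and has a surjective matrix. Zhang, Marumo, Pong and Takeda [3] treat Lipschitz outer functions with a computable proximal map. The exponent 3 is the best we know for (1)–(2) with general weights and data. The $O(\epsilon^{-2})$ bound of Lin, Yang, Chen and Ma [4] requires subtransversality and a prox-regular outer function. The exponent $5/2$ of Kong and Monteiro [5] concerns weakly convex max-type objectives. A decrease in the weights gives $\Omega$ a concave kink, which excludes both results.

For the ranked-range loss, Hu et al. [6] use a difference-of-convex (DC) algorithm, and Yao, Lin and Yang [7] find nearly DC-critical points in $\tilde O(\epsilon^{-6})$ stochastic iterations. DC criticality is weaker than Clarke stationarity. For example, write the median of three numbers as the sum of the top two minus the maximum. At a triple tie, DC criticality admits the vector $(1,1,-1)$, whereas the Clarke gradient is the simplex.

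**Our Contributions.** We freeze the ranking, minimize a convex majorant of a smoothed objective, and sort again. The resulting iteration bounds are as follows.

| Inner solver | $g$ weakly convex | $g$ convex, Assumption 2 | $g$ strongly convex, Assumption 2 |
|---|---|---|---|
| ADMM (Theorem 1) | $\tilde O(\epsilon^{-5/2})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-3/2})$ |
| Cutting planes (Theorem 2) | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ |

Assumption 2 is a slope condition on the problem. It always holds for the logistic loss with $\ell_1$ or $\ell_2$ regularization. The bounds rest on three results.

1) For arbitrary nonnegative weights, we construct convex majorants whose proximal maps are computed by the pool adjacent violators algorithm (PAVA).
2) We convert subgradients of the majorants into Clarke subgradients of $\Omega$ at a single nearby point, even when samples are tied at the kink of the hinge loss.
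3) Under Assumption 2, we show that a majorization gap of order $\epsilon$, rather than $\epsilon^2$, suffices for this conversion. This is the source of the exponents below 2.

Several ingredients are known. Smoothing combined with inexact proximal steps is used in [5], and stopping on the majorization gap is standard for DC algorithms [8]. Our majorants are related to the max–min representation of piecewise linear functions [9]. The analyses of the two inner solvers follow standard arguments [10, 11].

## 2 Preliminaries

### 2.1 Rank-Based Loss

We assume $\sigma\ne0$ and $D\neq0$. Let $v_1<\dots<v_q$ be the distinct positive weights, let $v_0=0$, and put

$$a_t=v_t-v_{t-1},\qquad A_t=\{i:\sigma_i\ge v_t\},\qquad \gamma=\min_t a_t .$$

Then $A_1\supset\dots\supset A_q$, $\sigma=\sum_ta_t\mathbf 1_{A_t}$ and $\sum_ta_t\le1$. For a spectral risk, each $A_t$ is a terminal segment of $\{1,\dots,n\}$. For the ranked-range loss, $q=1$ and $A_1$ is an interval. We write

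$$f_t(j)=|A_t\cap\{n-j+1,\dots,n\}|,\qquad T_\theta(z)=\{i:z_i>\theta\},\qquad y(T)=\sum_{i\in T}y_i .$$

### 2.2 Weakly Convex Function and Moreau Envelope

Suppose that $g-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\in\mathbb R$, and let $c=\max\{-\mu,0\}$. Thus $g$ is $c$-weakly convex, and it is strongly convex if $\mu>0$. We have $\partial g(w)=\partial(g-\frac\mu2\|\cdot\|^2)(w)+\mu w$.

For a Lipschitz function $h$ and a parameter $\rho>0$, the Moreau envelope is

$$M_h(u)=\min_z\ h(z)+\tfrac\rho2\|z-u\|^2 .$$

If $h$ is $C$-Lipschitz, then $h-C^2/(2\rho)\le M_h\le h$. If $h$ is also convex, then $M_h$ is convex with a $\rho$-Lipschitz gradient, and the minimizer $z$ satisfies $\nabla M_h(u)=\rho(u-z)\in\partial h(z)$.

## 3 Optimization Algorithm

The following assumption is in force throughout.

**Assumption 1.** The loss has the form $l(s)=\varphi(\max\{s,b\})$ with $b\in[-\infty,\infty)$. Here $\varphi:\mathbb R\to\mathbb R$ is convex and differentiable, $0\le\varphi'\le G$, $\varphi'$ is $L$-Lipschitz, and $\varphi'>0$ on $(b,\infty)$. The regularizer $g$ is proper and lower semicontinuous, and $g-\frac\mu2\|\cdot\|^2$ is convex. Both $l$ and $g$ are nonnegative.

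The hinge loss has $\varphi(s)=1+s$ and $b=-1$. The logistic loss has $b=-\infty$. Appendix A.4 reduces the exponential loss to this setting.

Fix $\epsilon\in(0,1]$ and $w^0\in\operatorname{dom}g$. Let $\Delta=F(w^0)-\inf F+1$, and define

$$\Lambda=6n(q+1)\max\{\sqrt n,\sqrt nL,G\|\sigma\|_1\},\quad \delta=\frac\epsilon\Lambda,\quad\rho=\frac G\delta,\quad\tau=3n\delta,\quad\omega=(q+1)\tau .$$

These choices give

$$\omega\max\{\sqrt n,\sqrt nL,G\|\sigma\|_1\}=\epsilon/2.\tag{3}$$

### 3.1 The ADMM Framework

We give each level $t$ its own slightly shifted kink:

$$b_t=b+t\tau,\qquad l_t(s)=\varphi(\max\{s,b_t\}),\qquad\Omega_t(z)=\sum_{i\in A_t}l_t(z_{[i]}).$$

The shifts are needed because, at a common kink, a sum of subgradients of the levels need not belong to $\partial\Omega$.

Let $\pi$ be a permutation, where $\pi(i)$ is the sample in position $i$. Let $\mathcal B_t$ consist of the sets $\{\pi(j_i):i\in A_t\}$, where the $j_i$ are distinct and $j_i\le i$. These sets are the bases of a transversal matroid, known as a nested or Schubert matroid [12]. We define the majorant, the rank function and the *excess* by

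$$H_t(z)=\max_{B\in\mathcal B_t}\sum_{j\in B}l_t(z_j),\qquad R_t(T)=\max_{B\in\mathcal B_t}|B\cap T|,\qquad e_t(T)=R_t(T)-f_t(|T|).$$

**Lemma 1.** *The function $H_t$ is convex, and the following hold.*

*(a) $e_t(T)\ge0$, with equality if $T=\{\pi(n-j+1),\dots,\pi(n)\}$ for some $j\ge0$.*

*(b) $H_t(z)-\Omega_t(z)=\int_{b_t}^\infty e_t(T_\theta(z))\,\varphi'(\theta)\,d\theta$.*

*(c) Every element of $\partial H_t(z)$ equals $(y_i\varphi'(z_i))_i$ for some $y\in[0,1]^n$ such that*

$$y_i=0\ \text{ if }z_i<b_t,\qquad y(T)\le R_t(T)\ \text{ for all }T,\qquad y(T_\theta(z))=R_t(T_\theta(z))\ \text{ for }\theta>b_t .$$

*(d) If $u_{\pi(1)}\le\dots\le u_{\pi(n)}$, then $M_{H_t}(u)=M_{\Omega_t}(u)$.*

The algorithm has two parameters $r$ and $\eta$, which are chosen in Section 3.3. Put $m=r+\mu$ and $\zeta=\min\{\epsilon/2,\sqrt{m\eta}\}$.

**Algorithm 1.** For rounds $k=0,1,\dots$:

1. Let $\pi$ sort $Dw^k$ increasingly, and form the $m$-strongly convex function
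$$\Phi_k(w)=\sum_ta_tM_{H_t}(Dw)+g(w)+\tfrac r2\|w-w^k\|^2 .$$
2. Find $w^{k+1}$ with $\operatorname{dist}(0,\partial\Phi_k(w^{k+1}))\le\zeta$.
3. Set $u=Dw^{k+1}$, and compute
$$z^t=\arg\min_z H_t(z)+\tfrac\rho2\|z-u\|^2,\qquad \Gamma_k=\sum_ta_t\big(H_t(z^t)-\Omega_t(z^t)\big).$$
4. If $\Gamma_k+\frac r2\|w^{k+1}-w^k\|^2\le\eta$, return $w^{k+1}$, $\lambda=\rho\sum_ta_t(z^t-u)$, and the point $z$ defined in (6) below.

In this section, step 2 is carried out by ADMM. Let $\alpha=\min\{1,\sqrt{m/\rho}/\|D\|\}$ and $\beta=\alpha\rho$. Starting from $w=w^k$ and $\lambda^1=\dots=\lambda^q=0$, repeat

$$\begin{aligned}x^t&\leftarrow\arg\min_x\ M_{H_t}(x)+\tfrac\beta2\|x-Dw+\lambda^t/\beta\|^2&&(1\le t\le q),\\ w&\leftarrow\arg\min_w\ \tfrac\beta2\textstyle\sum_ta_t\|x^t-Dw+\lambda^t/\beta\|^2+g(w)+\tfrac r2\|w-w^k\|^2,\\ \lambda^t&\leftarrow\lambda^t+\beta(x^t-Dw)&&(1\le t\le q).\end{aligned}\tag{4}$$

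After the squares are combined, the $w$-subproblem has the same form as in [1]. As there, we assume that convex subproblems are solved exactly.

### 3.2 The Pool Adjacent Violators Algorithm (PAVA)

Let $\bar x=Dw-\lambda^t/\beta$ and $\nu=\rho\beta/(\rho+\beta)$. The first update in (4) is $x^t=(\rho z+\beta\bar x)/(\rho+\beta)$, where $z$ minimizes $H_t(z)+\frac\nu2\|z-\bar x\|^2$. We compute $z$ from a version of the Rockafellar–Uryasev formula [13] with ordered thresholds.

**Proposition 1.** *Let $\nu>0$ and $\bar x\in\mathbb R^n$, and define the convex functions*

$$\psi_i(\theta)=\mathbf 1_{A_t}(i)\,\theta+\min_s\Big\{(l_t(s)-\theta)_++\tfrac\nu2(s-\bar x_{\pi(i)})^2\Big\}.$$

*The problem*

$$\min_{\theta_1\le\dots\le\theta_n}\ \sum_i\psi_i(\theta_i)\tag{5}$$

*has a solution. If $z_{\pi(i)}$ is the inner minimizer at an optimal $\theta_i$, then $z$ minimizes $H_t(z)+\frac\nu2\|z-\bar x\|^2$.*

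Problem (5) is a separable convex problem under chain constraints, which the PAVA solves [14]. One iteration of (4) therefore costs $q$ PAVA calls and one $w$-subproblem. For the ranked-range loss, there is only one PAVA call.

### 3.3 Convergence Analysis of Algorithm 1

Our faster rates use the following condition. Let $p$ be the smallest index with $\sigma_p<\sigma_{p-1}$.

**Assumption 2.** There is a constant $\kappa>0$ such that the left derivative of $l$ at $(Dw)_{[p]}-\frac12$ is at least $\kappa$ whenever $F(w)\le F(w^0)+1$. If $\sigma$ is nondecreasing, nothing is required and we set $\kappa=1$.

There are two simple sufficient conditions.

- The loss is logistic and $g$ has bounded sublevel sets. Then $\kappa=(1+e^{C+1/2})^{-1}$ works, where $C$ bounds $\|Dw\|_\infty$ on the level set.
- Every $w$ has nonpositive margin on at least $n-p+1$ samples. Then $(Dw)_{[p]}\ge0$, so $\kappa=1$ works for the hinge loss and $\kappa=1/3$ for the logistic loss. For the ranked-range loss, $n-p+1$ is the number of largest losses discarded.

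We use two parameter settings:

$$\begin{aligned}&\text{(I)}&&r=2c+\epsilon+\Lambda\|D\|,&&\eta=\epsilon^2/(8r);\\&\text{(II), under Assumption 2,}&&r=2c+\epsilon,&&\eta=\min\{\epsilon^2/(8r),\ n\gamma\kappa\delta\}.\end{aligned}$$

Progress is measured by the Lyapunov function

$$P(w)=\sum_ta_tM_{\Omega_t}(Dw)+g(w).$$

**Lemma 2.** *Every round satisfies*

$$P(w^k)-P(w^{k+1})\ge\Gamma_k+\tfrac r2\|w^{k+1}-w^k\|^2-\tfrac\eta2 .$$

*Algorithm 1 stops within $1+2\Delta/\eta$ rounds. In every round, $F(w^{k+1})\le F(w^0)+1$, and the minimizer of $\Phi_k$ lies within $R_0:=\sqrt{2\Delta/m}$ of $w^k$.*

Consider the last round. Call $\theta\in\mathbb R$ a *cut* if no $u_i$ lies in $(\theta,\theta+\delta]$ and $e_t(T_\theta(u))=0$ for every $t$. Cuts are found by sorting $u$ and computing the ranks of its upper level sets.

**Proposition 2.** *In either setting, every open interval of length $\tau$ contains a cut.*

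If $b$ is finite, choose cuts $\theta_j\in(b+j\tau,b+(j+1)\tau)$ for $j\ge0$, and set

$$z_i=\begin{cases}u_i-\tau,&u_i\le\theta_0,\\ b,&\theta_0<u_i\le\theta_q,\\ \theta_j,&\theta_{j-1}<u_i\le\theta_j,\quad j>q.\end{cases}\tag{6}$$

If $b=-\infty$, choose cuts $\theta_j\in(j\tau,(j+1)\tau)$ for $j\in\mathbb Z$, and use the third rule for all $j$. In both cases only $O(n)$ cuts need to be computed.

**Proposition 3.** *The output $(z,w^{k+1},\lambda)$ satisfies (2).*

**Lemma 3.** *The iteration (4) completes step 2 within*

$$O\Big(\alpha^{-1}\log\Big(2+\frac{\|D\|(G\sqrt n+\rho\|D\|R_0)}{\alpha\zeta}\Big)\Big)$$

*iterations.*

To state the main results, define

$$K_{\rm I}=1+\frac{16\Delta(2c+\epsilon+\Lambda\|D\|)}{\epsilon^2},\qquad K_{\rm II}=1+\frac{32c\Delta}{\epsilon^2}+\Big(16+\frac{2\Lambda}{n\gamma\kappa}\Big)\frac\Delta\epsilon .$$

Let $\ell=\log(2+n+G+L+\|D\|+c+\Delta+1/\epsilon)$. In setting (II), add $1/(\gamma\kappa)$ inside this logarithm. Below, $O(\cdot)$ hides only absolute constants, while $\tilde O(\cdot)$ displays only the power of $\epsilon$.

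**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with the inner iteration (4).*

*(a) In setting (I), it returns an $\epsilon$-KKT point within $K_{\rm I}$ rounds. The total number of ADMM iterations is*

$$O\Big(K_{\rm I}\big(1+\sqrt{G\|D\|/\epsilon}\big)\ell\Big)=\tilde O(\epsilon^{-5/2}).$$

*(b) Under Assumption 2, in setting (II), it returns an $\epsilon$-KKT point within $K_{\rm II}$ rounds. The total number of ADMM iterations is*

$$O\bigg(K_{\rm II}\Big(1+\|D\|\sqrt{\frac{G\Lambda}{\epsilon(\epsilon+|\mu|)}}\Big)\ell\bigg).$$

*This is $\tilde O(\epsilon^{-2})$ if $g$ is convex, and $\tilde O(\epsilon^{-3/2})$ if $g$ is strongly convex.*

## 4 A Cutting-Plane Version of Algorithm 1

The bounds on the number of rounds do not depend on the inner solver. We now make the cost of a round logarithmic in $1/\epsilon$.

Write $\Phi_k=h+\psi$, where $h(w)=\sum_ta_tM_{H_t}(Dw)$ and $\psi=g+\frac r2\|\cdot-w^k\|^2$. The gradient of $h$ is Lipschitz with constant $L_h=\rho\|D\|^2$. Start with the ball $\mathcal C$ of radius $R_0+\zeta/(4L_h)$ about $w^k$, and repeat the following steps.

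1. Let $w$ be the center of gravity of $\mathcal C$, and compute
$$\hat w=\arg\min_x\ \psi(x)+\langle\nabla h(w),x\rangle+\tfrac{L_h}2\|x-w\|^2 .$$
2. If $\|w-\hat w\|\le\zeta/(2L_h)$, return $w^{k+1}=\hat w$.
3. Otherwise, replace $\mathcal C$ by $\mathcal C\cap\{x:\langle w-\hat w,x-w\rangle\le0\}$.

Each iteration uses $q$ PAVA calls, one proximal map of $g$, and one product with each of $D$ and $D^\top$. In the initial radius, any upper bound on $\Delta$ may be used; it enters only through the logarithm.

**Lemma 4.** *This procedure completes step 2 of Algorithm 1 within $1+3d\log(1+4L_hR_0/\zeta)$ iterations.*

**Theorem 2.** *Let Assumption 1 hold, and run Algorithm 1 with the cutting-plane procedure.*

*(a) In setting (I), it returns an $\epsilon$-KKT point within $O(dK_{\rm I}\ell)=\tilde O(\epsilon^{-2})$ iterations.*

*(b) Under Assumption 2, in setting (II), it does so within $O(dK_{\rm II}\ell)$ iterations. This is $\tilde O(\epsilon^{-1})$ if $g$ is convex.*

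Centers of gravity are expensive to compute. The ellipsoid method can be used instead, which replaces $d$ by $d^2$ in the bounds and needs only $O(d^2)$ additional arithmetic operations per iteration.

## 5 Conclusion

The order structure of a rank-based loss allows faster rates than those known for general nonsmooth composite problems. In particular, the exponent 2, which [1] obtains by assuming square-summable multiplier increments, is attainable without that assumption. It falls to 1 for convex regularizers under the slope condition.

The results have several limitations. They concern a modified algorithm rather than the unchanged ADMM of [1]. The constants contain polynomial factors in $n$, so the gain over $O(\epsilon^{-3})$ is a gain at high accuracy. Assumption 1 and Appendix A.4 cover the three losses named in [1], but not every convex nondecreasing loss. We also do not treat weights that switch at a reference point; these make $\Omega$ discontinuous when the loss at that point is positive. Finally, we prove no matching lower bounds.

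## Appendix A. Proofs

### A.1 Proofs for properties of the majorants

#### A.1.1 Proof of Lemma 1

Relabel the samples so that $\pi$ is the identity. We use two standard facts [12]. First, the partial transversals of a finite family of sets are the independent sets of a matroid. Here the family is $(\{1,\dots,i\})_{i\in A_t}$, and the bases are the members of $\mathcal B_t$. Second, for any chain of sets, some base meets every set $T$ of the chain in exactly $R_t(T)$ elements. Such a base is obtained by successively extending maximal independent subsets.

The function $H_t$ is a maximum of convex functions, so it is convex.

(a) Let $T=\{p_1<\dots<p_j\}$. Then $p_s\le n-j+s$. Matching $p_s$ to position $n-j+s$ whenever that position lies in $A_t$ gives an independent subset of $T$ of size $f_t(j)$. If $T=\{n-j+1,\dots,n\}$, its elements can be matched only to positions in $A_t\cap T$. Equality follows.

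(b) For $\theta_-<\min_iz_i$ and $B\in\mathcal B_t$, we have

$$\sum_{j\in B}l_t(z_j)=|A_t|\,l_t(\theta_-)+\int_{\theta_-}^\infty|B\cap T_\theta(z)|\,l_t'(\theta)\,d\theta.\tag{7}$$

Replacing $|B\cap T_\theta(z)|$ by $f_t(|T_\theta(z)|)$ in (7) gives $\Omega_t(z)$. By the chain property, replacing it by $R_t(T_\theta(z))$ gives $H_t(z)$. Subtract the two formulas. The claim follows because $l_t'=\varphi'\mathbf 1_{(b_t,\infty)}$ almost everywhere and the full set has excess zero.

(c) The set $\partial H_t(z)$ is the convex hull of the subdifferentials of $\sum_{j\in B}l_t(z_j)$ over the maximizing bases $B$. The conditions on $y$ are convex, so it suffices to treat one such base.

Its subgradients have the stated form with $0\le y\le\mathbf 1_B$. Moreover, $y_i=0$ if $z_i<b_t$, and $y_i=\mathbf 1_B(i)$ if $z_i>b_t$. This gives the first two conditions. Since $\varphi'>0$ above $b_t$, formula (7) forces $|B\cap T_\theta(z)|=R_t(T_\theta(z))$ for almost every $\theta>b_t$. Both sides are right-continuous in $\theta$, so the equality holds for every $\theta>b_t$.

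(d) By (a) and (b), $M_{H_t}\ge M_{\Omega_t}$. For the reverse inequality at $u$, we use the sorting argument behind the $z$-subproblem of [1]. Since $\Omega_t$ is symmetric, the rearrangement inequality shows that $M_{\Omega_t}(u)$ is attained at a point $z$ with $z_1\le\dots\le z_n$. At this point, (a) and (b) give $H_t(z)=\Omega_t(z)$. ∎

#### A.1.2 Proof of Proposition 1

Again let $\pi$ be the identity. We claim that for every $v\in\mathbb R^n$,

$$\max_{B\in\mathcal B_t}v(B)=\min_{\theta_1\le\dots\le\theta_n}\ \sum_{i\in A_t}\theta_i+\sum_{j=1}^n(v_j-\theta_j)_+.\tag{8}$$

If $j_i\le i$, then $v_{j_i}\le\theta_i+(v_{j_i}-\theta_{j_i})_+$. Summing over $i\in A_t$ proves "$\le$".

The left side of (8) is a bipartite assignment problem. By integrality and linear programming duality, it equals $\sum_{i\in A_t}\xi_i+\sum_j\chi_j$ for some $\xi$ and $\chi\ge0$ satisfying $\xi_i+\chi_j\ge v_j$ whenever $i\in A_t$ and $j\le i$. For $j\le\max A_t$, put

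$$\theta_j=\min\{\xi_i:i\in A_t,\ i\ge j\}.$$

Give the remaining $\theta_j$ a common value larger than all entries of $\xi$ and $v$. Then $\theta$ is nondecreasing, $\theta_i\le\xi_i$ on $A_t$, and $(v_j-\theta_j)_+\le\chi_j$. This proves (8), with the minimum attained.

Now take $v_j=l_t(z_j)$, add $\frac\nu2\|z-\bar x\|^2$, and minimize over $z$. The resulting problem is jointly convex in $(z,\theta)$ and attains its minimum. Minimizing over $z$ first gives (5). ∎

### A.2 Proofs for ADMM in Section 3

#### A.2.1 Proof of Lemma 2

We have $0\le l_t-l\le Gq\tau$, and $\Omega_t$ is $G\sqrt{|A_t|}$-Lipschitz. Since $\sum_ta_t|A_t|=\|\sigma\|_1$,

$$F-\tfrac12G\|\sigma\|_1\delta\le P\le F+G\|\sigma\|_1q\tau.\tag{9}$$

By (3), the two error terms add up to at most $1/2$. Hence $P(w^0)-\inf P\le\Delta$.

Lemma 1 gives $\Phi_k\ge P$ and $\Phi_k(w^k)=P(w^k)$. By step 2 and strong convexity,

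$$\Phi_k(w^{k+1})\le\min\Phi_k+\frac{\zeta^2}{2m}\le P(w^k)+\frac\eta2 .$$

Using $z^t$ as a trial point in $M_{\Omega_t}(u)$ gives

$$P(w^{k+1})\le\Phi_k(w^{k+1})-\Gamma_k-\tfrac r2\|w^{k+1}-w^k\|^2 .$$

These two inequalities prove the descent estimate.

Every round that does not stop therefore decreases $P$ by more than $\eta/2$, which bounds the number of rounds. In every round, $P(w^k)\le P(w^0)$ and $P(w^{k+1})\le P(w^0)+\eta/2$. Since $\eta\le1/8$, inequality (9) gives $F(w^{k+1})\le F(w^0)+1$. Finally, the minimizer $w^*$ of $\Phi_k$ satisfies

$$\tfrac m2\|w^k-w^*\|^2\le\Phi_k(w^k)-\Phi_k(w^*)\le\Delta.\qquad∎$$

#### A.2.2 Proof of Proposition 2

We show that the thresholds that are not cuts have Lebesgue measure at most $2n\delta<\tau$. In both settings, the stopping rule gives

$$r\|w^{k+1}-w^k\|\le\sqrt{2r\eta}\le\epsilon/2.\tag{10}$$

*Setting (I).* Since $r\ge\Lambda\|D\|$, inequality (10) gives $\|u-Dw^k\|_\infty\le\delta$. If $\theta$ is farther than $\delta$ from every $u_i$, then $T_\theta(u)=T_\theta(Dw^k)$. By Lemma 1(a), such a $\theta$ is a cut.

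*Setting (II).* The thresholds that are not cuts form the union of

$$\mathcal N=\bigcup_i[u_i-\delta,u_i)\qquad\text{and}\qquad\mathcal E=\{\theta:e_t(T_\theta(u))\ge1\text{ for some }t\}.$$

The set $\mathcal N$ has measure at most $n\delta$. If $\sigma$ is nondecreasing, then $f_t(|T|)=\min\{|A_t|,|T|\}\ge R_t(T)$, so $\mathcal E$ is empty and we are done.

Otherwise, put $\theta_*=u_{[p]}-\frac12+q\tau$. Lemma 2 and Assumption 2 give $u_{[p]}-\frac12>b$. Hence $\theta_*>b_t$ for all $t$, and $\varphi'\ge\kappa$ on $[\theta_*,\infty)$.

Since $\rho(u-z^t)\in\partial H_t(z^t)\subset[0,G]^n$, we have

$$u_i-\delta\le z_i^t\le u_i,\qquad\text{and so}\qquad T_\theta(z^t)=T_\theta(u)\ \text{ for }\theta\notin\mathcal N.\tag{11}$$

This statement holds in both settings. Lemma 1(b) now yields

$$n\gamma\kappa\delta\ge\Gamma_k\ge\gamma\kappa\cdot\operatorname{meas}\big((\mathcal E\setminus\mathcal N)\cap[\theta_*,\infty)\big).\tag{12}$$

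Thus $(\theta_*,\theta_*+\tau)$ contains a cut $\bar\theta$. Because $\omega\le\frac12$, we have $\bar\theta<u_{[p]}$, and so $\bar j:=|T_{\bar\theta}(u)|\ge n-p+1$.

The weights are nondecreasing on $\{1,\dots,n-\bar j\}$. Each $A_t$ therefore meets this set in a terminal segment. For $\theta<\bar\theta$ and $j=|T_\theta(u)|$, it follows that

$$f_t(j)=\min\{|A_t|,\ f_t(\bar j)+j-\bar j\}\ge R_t(T_\theta(u)).$$

The inequality holds because $R_t(T_{\bar\theta}(u))=f_t(\bar j)$ and adding an element raises the rank by at most one. Hence $\mathcal E\subset[\theta_*,\infty)$, and (12) bounds the measure of $\mathcal E\setminus\mathcal N$ by $n\delta$. ∎

#### A.2.3 Proof of Proposition 3

By (6), $\|z-u\|_\infty\le\omega$, so (3) gives $\|z-Dw^{k+1}\|\le\epsilon/2$. Also,

$$\partial\Phi_k(w^{k+1})=-D^\top\lambda+\partial g(w^{k+1})+r(w^{k+1}-w^k).$$

Step 2 and (10) therefore give $\operatorname{dist}(D^\top\lambda,\partial g(w^{k+1}))\le\epsilon$.

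For the remaining condition, write $\rho(u-z^t)=(y^t_i\varphi'(z_i^t))_i$ as in Lemma 1(c). Let $Y=\sum_ta_ty^t\in[0,1]^n$. By (11) and (3),

$$\big\|\lambda+(Y_i\varphi'(z_i))_i\big\|\le\sqrt nL(\omega+\delta)\le\epsilon .$$

It suffices to prove that

$$(Y_i\varphi'(z_i))_i\in\partial\Omega(z).\tag{13}$$

Write $T_j=T_{\theta_j}(u)$ and $n_j=|T_j|$. Since $\theta_j$ is a cut, Lemma 1(c) and (11) give

$$y^t(T_j)\le f_t(n_j),\quad\text{with equality if }\theta_j>b_t.\tag{14}$$

Rule (6) divides the samples into a low block $\{i:u_i\le\theta_0\}$, a kink block $K=T_0\setminus T_q$, and ordinary blocks $T_{j-1}\setminus T_j$ with $j>q$. If $b=-\infty$, all blocks are ordinary.

The blocks are strictly ordered at $z$. Near $z$, the function $\Omega$ is thus a sum of functions of the separate blocks. It is differentiable wherever the coordinates are distinct and different from $b$. The limits at $z$ of these gradients form a product set over the blocks, and $\partial\Omega(z)$ contains its convex hull. We may therefore check (13) block by block.

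We do so using support functions. For a block $J$ and $v\in\mathbb R^J$, let $V(j)$ be the sum of the $j$ largest entries of $v$, and interpolate linearly on $[0,|J|]$. Then $V$ is concave, and

$$\langle v,Y_J\rangle\le\sum_ta_tV(y^t(J)).\tag{15}$$

Moreover, if $S_1\supset\dots\supset S_q$ are subsets of $J$, the largest inner product of $v$ with a permutation of $\sum_ta_t\mathbf 1_{S_t}$ is $\sum_ta_tV(|S_t|)$.

*The low block.* Here $z_i<b$ and $z_i^t\le\theta_0<b_t$. Both the partial derivatives of $\Omega$ and the entries $Y_i$ vanish.

*An ordinary block $J=T_{j-1}\setminus T_j$.* Let $I$ be the set of positions occupied by $J$. The limit gradients include $\varphi'(\theta_j)$ times every permutation of $\sigma_I$. By (14), $y^t(J)=|A_t\cap I|$. The right side of (15) is thus the support function of the permutations of $\sigma_I$. Hence $Y_J$ lies in their convex hull.

*The kink block $K$.* Let $I$ be its set of positions, and let $s\in\{0,\dots,|K|\}$. Move $s$ of the coordinates slightly above $b$ and the others slightly below it. This produces, as limit gradients, $\varphi'(b)$ times every permutation of the vector formed by the last $s$ entries of $\sigma_I$ and $|K|-s$ zeros. Put

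$$N_t(s)=f_t(n_q+s)-f_t(n_q).$$

By (15), it suffices to find, for each $v$, a single $s$ such that

$$V(y^t(K))\le V(N_t(s))\quad\text{for all }t.\tag{16}$$

The integer $N_t(s)$ is nonincreasing in $t$, and it is nondecreasing in $s$ with steps of at most one. Let $s_t=n_t-n_q$, so that $|K|=s_0\ge\dots\ge s_q=0$. Since $\theta_{t-1}<b_t<\theta_t$, the vector $y^t$ vanishes outside $T_{t-1}$. Applying (14) with $j=t-1$, $t$ and $q$ gives

$$N_t(s_t)\le y^t(K)\le N_t(s_{t-1}).\tag{17}$$

Let $j^*$ be an integer maximizer of $V$. By concavity, (16) holds if $N_t(s)$ lies between $y^t(K)$ and $j^*$ for every $t$.

If $j^*>N_1(s_0)$, then $s=s_0$ has this property. Otherwise, let $t_0$ be the largest index with $N_{t_0}(s_{t_0-1})\ge j^*$. If $N_{t_0}(s_{t_0})\ge j^*$, take $s=s_{t_0}$. If not, take an integer $s\in[s_{t_0},s_{t_0-1}]$ with $N_{t_0}(s)=j^*$. We check the property using (17).

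- For $t<t_0$, we have $j^*\le N_{t_0}(s)\le N_t(s)\le N_t(s_t)\le y^t(K)$.
- For $t=t_0$, either $j^*\le N_t(s)=N_t(s_t)\le y^t(K)$, or $N_t(s)=j^*$.
- For $t>t_0$, we have $y^t(K)\le N_t(s_{t-1})\le N_t(s)\le j^*$. For the first choice of $s$, the last inequality follows from $N_t(s)\le N_{t_0+1}(s_{t_0})<j^*$. For the second, it follows from $N_t(s)\le N_{t_0}(s)=j^*$.

This proves (16), and hence (13). ∎

#### A.2.4 Proof of Lemma 3

Equip $(\mathbb R^n)^q$ with the inner product $\sum_ta_t\langle x^t,\tilde x^t\rangle$. Define

$$Ew=(Dw,\dots,Dw),\qquad\mathcal M(x)=\sum_ta_tM_{H_t}(x^t),\qquad\psi=g+\tfrac r2\|\cdot-w^k\|^2 .$$

Then $\|E\|\le\|D\|$, and $\psi$ is $m$-strongly convex. The function $\mathcal M$ is convex, and its gradient is $\rho$-Lipschitz with norm at most $G\sqrt n$. Let $w^*$ minimize $\Phi_k$, and put $\lambda^*=-\nabla\mathcal M(Ew^*)$, so that $E^*\lambda^*\in\partial\psi(w^*)$.

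In this proof, $\lambda=(\lambda^1,\dots,\lambda^q)$. For an iteration from $(w,\lambda)$ to $(x^+,w^+,\lambda^+)$, put

$$U=\lambda-\lambda^*,\qquad Q=\beta E(w-w^*),\qquad W=U+Q,$$

$$X=\beta(x^+-Ew^*),\qquad C=\nabla\mathcal M(x^+)-\nabla\mathcal M(Ew^*).$$

The first update in (4) gives $Q=U+C+X$. The third gives $W^+=U+X=Q-C$. Expanding the squares, we obtain

$$\|W\|^2-\|W^+\|^2=\|U+C\|^2+2\langle U,Q\rangle+2\langle X,C\rangle .$$

Cocoercivity of $\nabla\mathcal M$ gives $\langle X,C\rangle\ge\alpha\|C\|^2$. After the first iteration, the $w$-update ensures $E^*\lambda\in\partial\psi(w)$, and so

$$\langle U,Q\rangle\ge\beta m\|w-w^*\|^2\ge\frac m{\beta\|D\|^2}\|Q\|^2\ge\alpha\|Q\|^2 .$$

Since $W=(U+C)+Q-C$, the Cauchy–Schwarz inequality gives

$$\|W\|^2\le2\big(\|U+C\|^2+2\|Q\|^2+2\|C\|^2\big).$$

As $\alpha\le1$, we conclude that $\|W^+\|^2\le(1-\alpha/2)\|W\|^2$ from the second iteration on.

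In the first iteration, $\|C\|\le\|C+X\|=\|Q-U\|$. Hence

$$\|W^+\|\le\|U\|+2\|Q\|\le G\sqrt n+2\rho\|D\|R_0 .$$

After any iteration, $E^*(\lambda+\nabla\mathcal M(Ew))$ belongs to $\partial\Phi_k(w)$. Its norm is at most $\|D\|(\|U\|+\|Q\|/\alpha)$. Since $\langle U,Q\rangle\ge0$, this is at most $2\|D\|\|W\|/\alpha$. The iteration bound follows. ∎

#### A.2.5 Proof of Theorem 1

By Propositions 2 and 3, the output is well defined and is an $\epsilon$-KKT point. Substituting $\eta$ into Lemma 2 bounds the number of rounds by $K_{\rm I}$ or $K_{\rm II}$, respectively.

Since $m\ge\epsilon$, the logarithm in Lemma 3 is $O(\ell)$. Also,

$$\alpha^{-1}\le1+\|D\|\sqrt{G\Lambda/(\epsilon m)} .$$

In setting (I) we have $m\ge\Lambda\|D\|$, and in setting (II) we have $m=\epsilon+|\mu|$. Multiplying the cost of a round by the number of rounds gives both bounds. If $g$ is convex, then $c=0$ and $K_{\rm II}$ is of order $1/\epsilon$, which gives the last two rates. ∎

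### A.3 Proofs for the cutting-plane version in Section 4

#### A.3.1 Proof of Lemma 4

Put $v=w-\hat w$. Then $L_hv-\nabla h(w)\in\partial\psi(\hat w)$, so

$$\operatorname{dist}(0,\partial\Phi_k(\hat w))\le2L_h\|v\|.$$

The returned point therefore meets the required tolerance.

Let $w^*$ minimize $\Phi_k$, and put $C=\nabla h(w)-\nabla h(w^*)$. Monotonicity of $\partial\psi$ gives $\langle L_hv-C,\,w-v-w^*\rangle\ge0$. Together with cocoercivity of $\nabla h$, this yields

$$L_h\langle v,w-w^*\rangle\ge L_h\|v\|^2+\frac{\|C\|^2}{L_h}-\langle C,v\rangle\ge\tfrac34L_h\|v\|^2 .$$

If the procedure does not stop, then $\|v\|>\zeta/(2L_h)$. The new half-space thus contains the ball of radius $\zeta/(4L_h)$ about $w^*$. By Lemma 2, the initial set also contains this ball.

Grünbaum's theorem [15] states that a half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. After $j$ iterations that do not stop, we therefore have

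$$(1-1/e)^j(1+4L_hR_0/\zeta)^d\ge1 .$$

This gives the stated bound. ∎

#### A.3.2 Proof of Theorem 2

Lemma 2 and Propositions 2 and 3 use only the tolerance in step 2 of Algorithm 1. They therefore apply unchanged. By Lemma 4, each round takes $O(d\ell)$ iterations, which proves the theorem.

For the ellipsoid method, the volume factor $1-1/e$ is replaced by $e^{-1/(2(d+1))}$ [11]. The same argument then gives $O(d^2\ell)$ iterations per round. ∎

### A.4 Losses with unbounded slope

Suppose that Assumption 1 holds, except that $\varphi'$ is bounded and Lipschitz only on each half-line $(-\infty,s]$. This is the case for the exponential loss.

Let $i^*$ be the largest index with $\sigma_{i^*}>0$. Choose $\bar s>b+1$ such that $\sigma_{i^*}l(\bar s-1)>F(w^0)+1$, and replace $\varphi$ beyond $\bar s$ by its tangent at $\bar s$. The new problem satisfies Assumption 1, and its objective is at most $F$.

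Run Algorithm 1 on the new problem. By Lemma 2 and the nonnegativity of $l$ and $g$, its output satisfies $(Dw)_{[i^*]}<\bar s-1$. Since $\|z-Dw\|_\infty\le\frac12$, we get $z_{[i^*]}<\bar s$. The original and modified rank-based losses thus agree on a neighborhood of $z$, so the output is an $\epsilon$-KKT point of the original problem. For the exponential loss, one can take $G=L=2e(F(w^0)+1)/\sigma_{i^*}$. ∎
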